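# When Does the Order Matter in Periodic Clique Gossiping?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which clique coverages give a periodic clique-gossip protocol the same spectrum under every schedule that uses each clique once per period. An acyclic generalized line graph is known to be sufficient. If invariance is required for all protocols with vector node states, we show that this condition is also necessary, and we determine which pairs of schedules always share a spectrum. For scalar states, the exact condition also admits blocks of the line graph whose cliques meet in a single common node. Our main result concerns averaging, where there are no coefficients to choose. For edge-disjoint cliques of arbitrary sizes, the averaging spectrum is independent of the order if and only if every block of the line graph is a pencil, a family in general position, or a balanced fan. In particular, standard gossip averaging over a connected graph has an order-independent spectrum exactly when the graph is a tree or a triangle.

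## 1 Introduction

Gossip algorithms compute over a network through a sequence of local exchanges [2, 3]. When the sequence is periodic, the long-run behavior is governed by the eigenvalues of the transition matrix of one period. The matrices of overlapping exchanges rarely commute, so one expects these eigenvalues to depend on the order of the exchanges.

Sometimes they do not. For pairwise gossip on a tree, all orderings of the edges give the same spectrum [4, 5]. Mou and Anderson [6] obtained invariance results for more general matrix products from their zero patterns. Liu, Li, Anderson and Shi [1] introduced clique gossiping, in which a whole clique updates at once. They proved that two consecutive cliques can be interchanged without affecting the spectrum if they are disjoint, or if neither lies on a cycle of the generalized line graph. The order is therefore irrelevant when that graph is acyclic.

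These conditions are sufficient, but they miss part of the phenomenon. The line graph of the running example in [1] contains two triangles, and we shall see that all 5040 of its schedules have the same averaging spectrum. In this paper we look for exact conditions. With each clique used once per period, our contributions are as follows.

- For node states of dimension at least two, two schedules have the same spectrum under all protocols if and only if they differ by rotations and interchanges of consecutive disjoint cliques.
- For scalar states, we characterize the coverages on which every protocol has an order-independent spectrum.
- For averaging, we find further invariant configurations, and we prove that for edge-disjoint cliques there are no others.

The first result rests on the known combinatorics of acyclic orientations [7, 8] and is a spectral counterpart of a theorem on conjugacy of Coxeter elements [9]. The third needs a different method. An averaging algorithm has no coefficients to perturb, and no clique can be switched off, so an obstruction has to be detected in the presence of the entire network. To our knowledge, this converse is new even for standard gossip.

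Section 2 sets up the problem. Section 3 treats general protocols, Section 4 treats averaging, and Section 5 concludes.

## 2 Problem Definition

### 2.1 Network Model

Let $\mathrm G$ be a connected graph on $\mathrm V=\{1,\dots,n\}$. A *clique coverage* $\mathsf H$ is a set of cliques of $\mathrm G$, each with at least two nodes, whose union is connected and covers $\mathrm V$. It is *edge-disjoint* if any two of its cliques share at most one node. The *degree* of a node is the number of cliques of $\mathsf H$ containing it.

The *generalized line graph* $\mathcal L$ has vertex set $\mathsf H$, with two cliques adjacent when they intersect [1]. It is connected. A *block* of $\mathcal L$ is a bridge or a maximal 2-connected subgraph, regarded as a set of cliques. Every cycle lies in one block, and so do all the cliques through a node of degree at least two. Deleting the edges of a block $\mathcal B$ splits $\mathcal L$ into components $\Gamma_{\mathcal B,C}$, one for each $C\in\mathcal B$. We call these its *branches*.

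**Definition 1.** A family of cliques, any two of which share exactly one node, is

- a *pencil* if all of them contain the same node;
- in *general position* if no three of them contain the same node;
- a *fan* if it consists of a pencil of at least three cliques, the *ribs*, and one further clique, the *transversal*, which avoids their common node.

### 2.2 Periodic Clique-gossip Protocols

Each node $i$ holds a state $x_i\in\mathbb R^b$. A *protocol* assigns an arbitrary matrix $A_{ij}(C)\in\mathbb R^{b\times b}$ to each $C\in\mathsf H$ and each ordered pair $i,j\in C$. When $C$ is selected,
$$x_i\leftarrow\sum_{j\in C}A_{ij}(C)x_j\qquad(i\in C),$$
and the other nodes keep their states. Let $M_C$ be the matrix of this update. The *averaging algorithm* is the case $b=1$, $A_{ij}(C)=1/|C|$.

A *schedule* is an ordering $\sigma=(C_1,\dots,C_d)$ of $\mathsf H$, repeated periodically. Its transition matrix is $F_\sigma=M_{C_d}\cdots M_{C_1}$. A *rotation* moves the first clique to the end.

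**Definition 2.** A protocol is *order-invariant* if the characteristic polynomial $\operatorname{cp}(F_\sigma)$ is the same for all schedules $\sigma$.

We write $\mathbf 1_S$ for the indicator vector of a set $S$ and $e_v$ for a coordinate vector.

## 3 Clique-gossip Protocols

### 3.1 Vector States

For an oriented cycle $\gamma$ of $\mathcal L$, the *winding number* $w_\sigma(\gamma)$ counts the steps of $\gamma$ that lead from a later clique of $\sigma$ to an earlier one.

A schedule also defines an acyclic orientation of $\mathcal L$, from earlier to later cliques. We use two known facts about a connected graph. Two acyclic orientations are related by repeatedly turning sources into sinks if and only if they have the same number of forward edges on every cycle [7]. The number of equivalence classes is the value $T(1,0)$ of the Tutte polynomial [8].

**Theorem 1.** *Fix $b\ge2$. For two schedules $\sigma,\sigma'$, the following are equivalent.*

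*(i) $\operatorname{cp}(F_\sigma)=\operatorname{cp}(F_{\sigma'})$ for every protocol.*

*(ii) $w_\sigma(\gamma)=w_{\sigma'}(\gamma)$ for every cycle $\gamma$ of $\mathcal L$.*

*(iii) $\sigma'$ is obtained from $\sigma$ by rotations and interchanges of consecutive disjoint cliques.*

*Consequently, almost every protocol has exactly $T_{\mathcal L}(1,0)$ different spectra, and all protocols are order-invariant if and only if $\mathcal L$ is a tree.*

We first construct protocols that detect a winding number.

**Lemma 1.** *Suppose $w_\sigma(\gamma)\ne w_{\sigma'}(\gamma)$ for a chordless cycle $\gamma$. Unless $b=1$ and $\gamma$ is a pencil of three cliques, some protocol has $\operatorname{cp}(F_\sigma)\neq\operatorname{cp}(F_{\sigma'})$.*

*Proof.* Write $\gamma=(C_1,\dots,C_r)$. All cliques outside $\gamma$ act as the identity, and coordinates not mentioned are left unchanged.

Suppose no node lies in three cliques of $\gamma$. Let $\xi_j$ be one coordinate of a node of $C_j\cap C_{j+1}$, with indices modulo $r$. These coordinates are distinct. Let $C_j$ set $\xi_j\leftarrow\xi_{j-1}/2$ and $\xi_{j-1}\leftarrow0$. At the end of a period, $\xi_j$ can be nonzero only if $C_{j+1}$ precedes $C_j$. There are $w=w_\sigma(\gamma)$ such coordinates, and $F_\sigma$ permutes them cyclically, with weights whose product is $2^{-r}$. The eigenvalues other than $0$ and $1$ are thus the roots of $\lambda^w=2^{-r}$, and they determine $w$.

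Otherwise $\gamma$ is a triangle with a common node $v$. Let $\xi_1$ be a coordinate of $v$. By hypothesis, after relabeling there is a second coordinate $\xi_2$ held by a node of $C_1\cap C_3$. Let $C_1,C_2,C_3$ send $(\xi_1,\xi_2)$ to $(0,\xi_1/2)$, $(0,\xi_2)$ and $(\xi_2,0)$, respectively. One cyclic order produces the eigenvalue $1/2$, and the other does not. ∎

*Proof of Theorem 1.* Schedules with the same orientation differ by interchanges of consecutive disjoint cliques, and a rotation turns a source into a sink. Hence (ii) and (iii) are equivalent by [7]. Disjoint cliques commute and $\operatorname{cp}(XY)=\operatorname{cp}(YX)$, so (iii) implies (i). This implication also holds for $b=1$.

If a chord splits $\gamma$ into $\gamma_1$ and $\gamma_2$, then $w_\sigma(\gamma)=w_\sigma(\gamma_1)+w_\sigma(\gamma_2)-1$. So if (ii) fails, it fails on a chordless cycle, and Lemma 1 shows that (i) fails.

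Finally, the coefficients of $\operatorname{cp}(F_\sigma)$ are polynomials in the entries of the protocol. Outside a set of measure zero, all inequivalent schedules are therefore distinguished at once. There is only one class exactly when $\mathcal L$ has no cycle. ∎

In particular, for $b\ge2$, interchanging two consecutive intersecting cliques preserves the spectrum of every protocol exactly when they form a bridge of $\mathcal L$.

### 3.2 Scalar States

For $i\in C$, let $C^i$ be the last clique before $C$ that contains $i$, searching cyclically. Thus $C^i=C$ if $i$ has degree one. Put $\epsilon(i,C)=1$ if $C$ is the first clique of $\sigma$ containing $i$, and $\epsilon(i,C)=0$ otherwise.

**Lemma 2.** *Let $b=1$.*

*(i) Let $W(z)$ be indexed by the pairs $(i,C)$ with $i\in C$. Let it have the entry $A_{ij}(C)z^{\epsilon(j,C)}$ in position $((i,C),(j,C^j))$ for $i,j\in C$, and zeros elsewhere. Then $\det(I-zF_\sigma)=\det(I-W(z))$.*

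*(ii) For averaging, $\det(I-zF_\sigma)=\det K(z)/\prod_C|C|$, where*
$$K(z)=\operatorname{diag}(|C|)-N(z),\qquad N(z)_{CD}=\sum_{i\in C:\ C^i=D}z^{\epsilon(i,C)}.$$

*Proof.* Let $y_{(i,C)}$ be the state of $i$ just after $C$ is selected, in a period that starts from $x$. Then $y=W(0)y+Ux$ and $F_\sigma x=U'y$. Here $U$ feeds each initial state into the first clique containing that node, and $U'$ reads each node after its last clique. The matrix $W(0)$ is nilpotent, and $W(z)=W(0)+zUU'$. Since $F_\sigma=U'(I-W(0))^{-1}U$, the identity $\det(I-XY)=\det(I-YX)$ gives (i). The same argument with one variable per clique gives (ii). ∎

**Theorem 2.** *For $b=1$, all protocols are order-invariant if and only if every block of $\mathcal L$ has two cliques or is a pencil.*

*Proof.* For sufficiency, it is enough to interchange two consecutive intersecting cliques. If they form a bridge, no winding number changes, so the spectrum is preserved.

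Otherwise they belong to a block that is a pencil $C_1,\dots,C_k$ through a node $v$. Every other node has all its cliques in a single branch. In $I-W(z)$, take the Schur complement onto the variables $(v,C_l)$. Eliminating the other variables of the $l$th branch contributes a factor $\Delta_l(z)$ with $\Delta_l(0)=1$. It leaves a scalar gain $h_l(z)$ between the state of $v$ before $C_l$ and its state after $C_l$. Hence
$$\det(I-zF_\sigma)=\Big(1-z\prod_lh_l(z)\Big)\prod_l\Delta_l(z).$$
Both $h_l$ and $\Delta_l$ depend only on the order within the $l$th branch, which the interchange preserves.

For necessity, consider a block with at least three cliques. Any cycle of length $r$ has winding number $1$ under some schedule and $r-1$ under another. By Lemma 1, every chordless cycle of the block is therefore a pencil of three cliques. Every edge of the block lies on a chordless cycle, so we may color it by the unique node that its two cliques share. Chordless cycles are monochromatic, and by splitting along chords so are all cycles. Any two edges of a block lie on a common cycle, so the block is a pencil. ∎

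## 4 Clique-gossip Averaging Algorithms

From now on $M_C$ is the averaging matrix. Fix a schedule, and let $C$ be a rib of a block $\mathcal B$ that is a fan. Restrict the schedule to $\Gamma_{\mathcal B,C}$ and rotate it so that $C$ comes first. Let $F_C$ be the resulting transition matrix on the nodes of that branch.

**Definition 3.** The fan is *balanced* if the sequence $(\mathbf 1_C^\top F_C^j\mathbf 1_C)_{j\ge0}$ is the same for all its ribs.

For instance, a fan is balanced if its rib branches are identically scheduled copies of one another, with the ribs corresponding.

**Theorem 3.** *Let $\mathsf H$ be a clique coverage.*

*(i) Suppose that, for some schedule, every block of $\mathcal L$ has at most three cliques, is a pencil, is in general position, or is a balanced fan. Then the averaging algorithm is order-invariant.*

*(ii) Suppose that $\mathsf H$ is edge-disjoint and the averaging algorithm is order-invariant. Then, for every schedule, every block of $\mathcal L$ is a pencil, is in general position, or is a balanced fan.*

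The sequences in Definition 3 satisfy linear recurrences of order at most $n$, so comparing $2n$ terms is enough. For edge-disjoint coverages, Theorem 3 thus decides order-invariance in polynomial time from a single schedule.

**Corollary 1.** *Standard gossip averaging, in which $\mathsf H$ is the edge set of a connected graph $\mathrm G$, is order-invariant if and only if $\mathrm G$ is a tree or a triangle.*

*Proof.* A transversal has at least three nodes, as does any member of a family of four or more cliques in general position. So the blocks allowed by Theorem 3 are pencils and triangles of $\mathrm G$. A triangle that is a block contains every edge at its three nodes, and is then all of $\mathrm G$. All blocks are pencils exactly when $\mathrm G$ has no cycle. ∎

**Example 1.** The running example of [1] has the cliques
$$\{1,2,3\},\ \{3,4\},\ \{4,5,6,7\},\ \{4,6,7,8\},\ \{2,9,13\},\ \{3,11,12\},\ \{9,10\}.$$
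Its blocks are two bridges, a pencil through node $3$, and three cliques through node $4$ that do not form a pencil. Its schedules give four spectra for almost every protocol with $b\ge2$, two for almost every protocol with $b=1$, and one for averaging. This explains why Examples 3 and 4 of [1] report the same second eigenvalue, $0.8504$, for schedules with different winding numbers.

**Example 2.** The hypothesis of edge-disjointness in (ii) cannot be dropped. For $n\ge4$, the coverage by all subsets of size $n-1$ is order-invariant by symmetry, but it is of none of the listed types.

### 4.1 Reduction to a Block

Let $\mathcal B$ be a block. Write $K_C$ for the principal submatrix of $K(z)$ on $\Gamma_{\mathcal B,C}$, and $N_{\mathcal B}$ for the off-diagonal part of $N(z)$ on $\mathcal B$. Define the *load* of $C$ by $\tau_C=(K_C^{-1})_{CC}$. Since $K(0)$ is triangular, this is a power series in $z$ with constant term $1/|C|$.

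Different branches are coupled only through $N_{\mathcal B}$, so
$$\det K=\Theta_{\mathcal B}\prod_{C\in\mathcal B}\det K_C,\qquad \Theta_{\mathcal B}=\det\big(I-\operatorname{diag}(\tau_C)N_{\mathcal B}\big).\tag{1}$$
The matrix $K_C$ depends only on the order within its branch, and $N_{\mathcal B}$ depends only on the order within $\mathcal B$. These orders can be prescribed independently, by concatenating the branches.

**Lemma 3.** *Fix the loads, as power series with positive constant terms. If $\mathcal B$ has at most three cliques, is a pencil, or is in general position, then $\Theta_{\mathcal B}$ is independent of the order of $\mathcal B$. For a fan, this holds if and only if all ribs have the same load.*

*Proof.* A rotation conjugates $N_{\mathcal B}$ by a diagonal matrix, and reversing the order transposes it. Neither changes $\Theta_{\mathcal B}$, which settles the case of at most three cliques. For a pencil, $\Theta_{\mathcal B}=1-z\prod_C\tau_C$.

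In general position, $N_{\mathcal B}$ has the entry $1$ below the diagonal and $z$ above it. We use a classical determinant evaluation. The determinant of $\operatorname{diag}(1/\tau_C)-N_{\mathcal B}+s\mathbf 1\mathbf 1^\top$ is affine in $s$, and the matrix is triangular at $s=1$ and at $s=z$. Evaluating at $s=0$ gives
$$\Theta_{\mathcal B}=\frac{\prod_C(1+z\tau_C)-z\prod_C(1+\tau_C)}{1-z},$$
which is symmetric in the loads.

For a fan, rotate the transversal to the front. Let its load be $\tau_0$, and let the ribs have loads $\tau_1,\dots,\tau_k$ in order. If these are equal, reordering the ribs only relabels the matrix.

For the converse, regard the loads as indeterminates. The coefficient of $z$ comes from the cycles of $N_{\mathcal B}$ that wrap around the period once, so
$$\Theta_{\mathcal B}=1-z\Big(\tau_1\cdots\tau_k+\tau_0\sum_{1\le i\le j\le k}\tau_i\cdots\tau_j\Big)+O(z^2).$$
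The change caused by interchanging the first two ribs is antisymmetric in $\tau_1,\tau_2$. Up to sign, it therefore equals
$$z(\tau_1-\tau_2)\big[\tau_0(\tau_3+\tau_3\tau_4+\dots+\tau_3\cdots\tau_k)+zP\big]$$
for a polynomial $P$. When the actual loads are substituted, the bracket has a positive constant term. So the change vanishes only if $\tau_1=\tau_2$. ∎

**Lemma 4.** *A fan is balanced if and only if its ribs have the same load. In that case its rib branches cover equal numbers of nodes.*

*Proof.* View the branch of a rib $C$ as a coverage in its own right. The two nodes that $C$ shares with the rest of the fan now have degree one. The matrix of Lemma 2(ii) is thus $K'=K_C-2ze_Ce_C^\top$, up to a diagonal conjugation caused by rotation.

Start from $\mathbf 1_C$, with $C$ first. The vector $y(z)$ of generating functions of the clique averages in successive periods satisfies $K'y=|C|e_C$. Therefore
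$$\sum_{j\ge0}z^j\,\mathbf 1_C^\top F_C^j\mathbf 1_C=\frac{|C|^2}{1/\tau_C-2z}.$$
This series and $\tau_C$ each determine $|C|$ through their constant terms, so they determine one another.

The matrix $F_C$ is doubly stochastic and irreducible, and it has a positive diagonal. Hence the sequence tends to $|C|^2$ divided by the number of nodes of the branch. ∎

### 4.2 Proof of Sufficiency for Theorem 3

Suppose the hypothesis of (i) holds for a schedule, and interchange two consecutive cliques. We show that $\det K$ is unchanged and that all fans remain balanced. Repeating the argument then reaches every schedule.

If the two cliques are disjoint, $K$ is unchanged. Otherwise they lie in a block $\mathcal B'$, and $\det K$ is unchanged by (1) and Lemmas 3 and 4.

Now let $C$ be a rib of a fan $\mathcal B$, and put $\Gamma=\Gamma_{\mathcal B,C}$. Its load can change only if $\mathcal B'\subseteq\Gamma$. In that case, let $D\in\mathcal B'$ be the clique whose $\mathcal B'$-branch contains $C$. The other $\mathcal B'$-branches lie in $\Gamma\setminus\{C\}$.

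If $\mathcal B'$ is a fan, we claim that $D$ is its transversal. Otherwise, choose another rib $\tilde D$ of $\mathcal B'$ and another rib $\tilde C$ of $\mathcal B$. Writing $n(\cdot)$ for the number of nodes covered, we have
$$n(\Gamma_{\mathcal B',\tilde D})\le n(\Gamma)=n(\Gamma_{\mathcal B,\tilde C})<n(\Gamma_{\mathcal B',D}),$$
because the last branch contains both $C$ and $\Gamma_{\mathcal B,\tilde C}$. This contradicts Lemma 4 for $\mathcal B'$.

Apply the factorization (1) at $\mathcal B'$ to the matrices $K_C$ and $K_C+e_Ce_C^\top$. Compared with the full network, only the load of $D$ is different, so Lemma 3 still applies. Both determinants are therefore unchanged by the interchange. Their ratio is $1+\tau_C$, so $\tau_C$ is unchanged as well. ∎

### 4.3 Proof of Necessity for Theorem 3

By (1) and Lemmas 3 and 4, order-invariance forces every fan to be balanced. It remains to prove the following statement, which needs only the trace.

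**Proposition 1.** *Suppose $\mathsf H$ is edge-disjoint and $\operatorname{tr}F_\sigma$ is independent of $\sigma$. Then every block is a pencil, is in general position, or is a fan.*

We assume these hypotheses for the rest of the section.

Any product $R$ of averaging matrices is doubly stochastic with a positive diagonal. Both $R$ and $R^\top$ fix $e_v$ if $v$ lies in none of the cliques involved. Reversing the order of the factors transposes $R$. The entry $R_{yx}$ is the total probability of the *trajectories* from $x$ to $y$ of a particle that moves to a uniformly random node of each selected clique containing it.

For cliques $C_1,\dots,C_k$ through a node $v$, put
$$u_i=\frac{\mathbf 1_{C_i\setminus v}}{|C_i|-1},\qquad f_i=u_i-e_v.$$

**Lemma 5.** *Let $k\ge2$, and let $Z$ be a matrix. Suppose $\operatorname{tr}(ZQ)$ is the same for the products $Q$ of $M_{C_1},\dots,M_{C_k}$ in all orders. Then $\rho_{ij}=f_i^\top Zf_j$ is the same for all $i\neq j$.*

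*Proof.* Put $t_i=1/|C_i|$ and $\theta_i=1-t_i$. Then
$$M_{C_i}=M_{C_i\setminus v}(I-\theta_if_if_i^\top),\qquad f_i^\top f_j=1\quad(i\ne j).$$
The symmetric matrices $M_{C_i\setminus v}$ commute with one another and fix every $f_j$. Expanding the product shows that $\operatorname{tr}(ZQ)$ is a constant plus
$$S=\sum_{i\text{ before }j}\theta_i\theta_j\,\rho_{ij}\prod_{l\text{ between }i,j}t_l .$$
The case $k=2$ follows at once.

Let $k\ge3$. Moving an index $a$ from the first place to the last leaves $S$ unchanged. Hence, for every order of the other indices,
$$\sum_{j\ne a}\theta_j\Big(\rho_{aj}\prod_{l\text{ before }j}t_l-\rho_{ja}\prod_{l\text{ after }j}t_l\Big)=0,$$
where the products omit $a$. Interchange two consecutive indices $i,j$ in this identity and subtract. This gives
$$p\,(\rho_{ai}-\rho_{aj})+q\,(\rho_{ia}-\rho_{ja})=0,\tag{2}$$
where $p$ and $q$ are the products of the $t_l$ before and after the pair.

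If $k\ge4$, we can arrange both $(p,q)=(1,t)$ and $(p,q)=(t,1)$ for some $0<t<1$. Both differences in (2) then vanish, so $\rho$ is constant off the diagonal.

If $k=3$, then $p=q=1$, and (2) says that $\rho_{ij}+\rho_{ji}$ is constant. For each cyclic shift $(i,j,l)$ of $(1,2,3)$, put $\eta_l=\theta_i\theta_j(\rho_{ij}-\rho_{ji})$, and let $\eta=\eta_1+\eta_2+\eta_3$. Comparing each order with its reverse gives $\eta=(1+t_l)\eta_l$ for all $l$. Since $\sum_l1/(1+t_l)>1$, this forces $\eta=0$, and then every $\eta_l=0$. ∎

Take all the cliques through a node $v$ and schedule them consecutively. Let $R$ be the product of the remaining cliques, in any order. Since $f_i^\top Rf_j=u_i^\top Ru_j+1$, Lemma 5 shows that
$$u_i^\top Ru_j\ \text{ is the same for all }i\ne j.\tag{3}$$
Because (3) holds for every order of the remaining cliques, Lemma 5 can be applied a second time.

**Lemma 6.** *Let $C_1,\dots,C_k$, $k\ge2$, be the cliques through $v$. Let $y\in C_1\setminus v$ lie in two further cliques $D_1,D_2$, and put $g_i=\mathbf 1_{D_i\setminus y}/(|D_i|-1)-e_y$. Distribute the cliques containing neither $v$ nor $y$ in any way between two products $R_1,R_2$, and define*
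$$\psi_l=(g_1^\top R_1u_l,\ g_2^\top R_1u_l),\qquad \phi_l=(u_l^\top R_2g_1,\ u_l^\top R_2g_2).$$
*Then $\det(\phi_l,\psi_{l'})$ is the same for all $l\neq l'$.*

*Moreover, $\phi_1$ and $\psi_1$ have strictly negative entries. For $l\ne1$, the $i$th entries of $\phi_l$ and $\psi_l$ are nonnegative, and they are positive if $D_i$ meets $C_l$.*

*Proof.* Let $Q$ be any ordered product of the cliques through $y$ other than $C_1$. For $l\ne l'$ and $q\ne q'$, put
$$Z=R_1(u_{l'}u_l^\top-u_{q'}u_q^\top)R_2 .$$
Applying (3) to $R_2QR_1$ gives $\operatorname{tr}(ZQ)=0$. Lemma 5 at $y$ then gives $g_1^\top Zg_2=g_2^\top Zg_1$, which is the first claim.

The vector $R_1u_1$ equals $1/(|C_1|-1)$ at $y$. It is strictly smaller outside $C_1$, because $R_1$ is stochastic with a positive diagonal. For $l\ne1$, the vector $R_1u_l$ is nonnegative, vanishes at $y$, and is positive on $C_l\setminus v$. The same statements hold for $R_2^\top$. ∎

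*Proof of Proposition 1.* We proceed in four steps.

**Step 1.** *If a clique $E$ avoids $v$ and meets two of the cliques through $v$, then it meets all of them.*

Suppose $C_1,C_2,C_3$ contain $v$, and $E$ meets $C_1$ and $C_2$ but not $C_3$. Let $x$ be the node of $E\cap C_1$. We shall use Lemma 6 with $x,v,C_2,C_3$ in the roles of $v,y,D_1,D_2$, and with $R_1=I$. Indexing its vectors by the cliques through $x$, we see that $\psi_E$ has sign pattern $(+,0)$.

If $x$ lies in a third clique $E'$, then $\det(\phi_{C_1}-\phi_{E'},\psi_E)=0$. This is impossible, since $\phi_{C_1}-\phi_{E'}$ has strictly negative entries. So $x$ has degree two.

Let $R$ be a product of all cliques that avoid $v$, except $E$. It fixes $e_x$. With $u_i$ defined at $v$, put $\kappa=1/((|C_1|-1)|E|)$. We have $M_Eu_3=u_3$ and $M_Eu_1=u_1+\kappa(\mathbf 1_E-|E|e_x)$. Therefore
$$u_1^\top(M_ER-RM_E)u_3=\kappa\,\mathbf 1_E^\top Ru_3\ge0,$$
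$$u_3^\top(M_ER-RM_E)u_1=-\kappa\,u_3^\top R\mathbf 1_E\le0 .$$
The left sides are equal by (3), so $\mathbf 1_E^\top Ru_3=0$.

In Lemma 6 with $R_2=R$, the vector $\phi_E$ therefore also has sign pattern $(+,0)$. But then $\det(\phi_{C_1},\psi_E)>0>\det(\phi_E,\psi_{C_1})$, a contradiction.

**Step 2.** *Any two cliques of a block intersect.*

Otherwise some block contains disjoint cliques $E,D'$ with a common neighbor $C$. Let $v$ be the node of $C\cap D'$. The block contains a path from $E$ to $D'$ that avoids $C$. Stop this path at its first clique $D$ containing $v$. By Step 1, $E$ is disjoint from $D$.

Put $X=C\setminus v$ and $Y=D\setminus v$. Divide the cliques that avoid $v$ into four classes: those meeting $X$ only, those meeting neither set, those meeting both, and those meeting $Y$ only. Schedule the classes in this order. Let $R$ be the whole product, and let $R_0$ be the product of the third class. Then
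$$\mathbf 1_X^\top R\mathbf 1_Y=\mathbf 1_X^\top R_0\mathbf 1_Y .$$

No node of $X$ lies in both a first-class and a third-class clique, since $D$ would violate Step 1 at that node. Likewise, no node of $Y$ lies in both a third-class and a fourth-class clique. So every trajectory of $R_0$ from $X$ to $Y$ is also a trajectory of $R$, with the same probability.

Our path contains a segment consisting of a first-class clique, then zero or more second-class cliques, and then a clique meeting $Y$. Order the second class so that this segment is traversed forward in time. It supplies a further trajectory from $X$ to $Y$, whose starting node lies in no third-class clique. Hence
$$\mathbf 1_Y^\top R\mathbf 1_X>\mathbf 1_Y^\top R_0\mathbf 1_X .$$

After reversing the third class if necessary, $\mathbf 1_Y^\top R_0\mathbf 1_X\ge\mathbf 1_X^\top R_0\mathbf 1_Y$. Thus $\mathbf 1_Y^\top R\mathbf 1_X>\mathbf 1_X^\top R\mathbf 1_Y$, contradicting (3).

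**Step 3.** *No clique of a block contains two nodes that each lie in at least three cliques of that block.*

Suppose $v,y\in C_1$ are two such nodes. Take further cliques $C_2,C_3$ through $v$ and $D_1,D_2$ through $y$. By Step 2, each of $C_2,C_3$ meets each of $D_1,D_2$. This gives four distinct crossing nodes.

*Case (a): some crossing node has degree at least three.* Say the node $x$ of $C_2\cap D_1$ lies in a third clique $E$. Then $E$ contains neither $v$ nor $y$.

Apply Lemma 6 with $R_1=I$. The vector $\psi_1$ is a nonzero multiple of $(1,1)$, and
$$\psi_l=\frac1{|C_l|-1}\Big(\frac1{|D_1|-1},\frac1{|D_2|-1}\Big),\qquad l=2,3 .$$
If $|C_2|\ne|C_3|$, the equality $\det(\phi_1,\psi_2)=\det(\phi_1,\psi_3)$ forces the common determinant to be zero. The nonzero vector $\phi_3$ is then parallel to both $\psi_1$ and $\psi_2$, so $|D_1|=|D_2|$. Exchanging the roles of $v$ and $y$ if necessary, we may therefore assume $|C_2|=|C_3|$.

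Now take $R_1=M_E$. The vector $\mathbf 1_{C_2}-\mathbf 1_{C_3}$ has sum zero on $E$ by Step 2, so $M_E$ simply erases its entries on $E$. The resulting vector vanishes at $y$, has sum $-1$ on $D_1$, and has a nonnegative sum on $D_2$. So $\psi_2-\psi_3$ has a negative first entry and a nonnegative second entry. Since $\phi_1$ is strictly negative, this contradicts $\det(\phi_1,\psi_2-\psi_3)=0$.

*Case (b): all four crossing nodes have degree two.* Write $R[C,D]=\mathbf 1_C^\top R\mathbf 1_D$. Distribute the cliques other than $C_2,C_3,D_1,D_2$ between two products $R_1,R_2$, and put
$$Z=R_1(\mathbf 1_{D_1}\mathbf 1_{C_2}^\top-\mathbf 1_{C_2}\mathbf 1_{D_1}^\top)R_2 .$$
By (3) at the node of $C_2\cap D_1$, we have $\operatorname{tr}(ZQ)=0$ for both products $Q$ of $M_{C_3}$ and $M_{D_2}$. The row and column of $Z$ at the node of $C_3\cap D_2$ vanish. Lemma 5 therefore gives $Z[C_3,D_2]=Z[D_2,C_3]$, that is,
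$$\begin{aligned}&R_1[C_3,C_2]\,R_2[D_1,D_2]+R_1[D_2,D_1]\,R_2[C_2,C_3]\\&\qquad=R_1[C_3,D_1]\,R_2[C_2,D_2]+R_1[D_2,C_2]\,R_2[D_1,C_3].\end{aligned}\tag{4}$$

Let $R$ be a product of all cliques other than our five, and put
$$s=R[C_2,C_3]+R[D_1,D_2],\qquad s'=R[C_2,D_2]+R[D_1,C_3].$$
Since $R$ fixes the crossing nodes, $s'\ge2$. With $R_1=M_{C_1}$, $R_2=R$ and $t=1/|C_1|$, equation (4) reads $ts=(1+t)s'$. Hence $s-s'=|C_1|s'>2$.

With $R_1=I$ and $R_2=RM_{C_1}$, equation (4) reads
$$(\mathbf 1_{C_2}-\mathbf 1_{D_1})^\top R\,(\mathbf 1_{C_3}-\mathbf 1_{D_2}-e_v+e_y)=0 .$$
Hence $s-s'=(\mathbf 1_{C_2}-\mathbf 1_{D_1})^\top R(e_v-e_y)$. This is at most $2$ because $R$ is doubly stochastic, a contradiction.

**Step 4.** *A block that is neither a pencil nor in general position is a fan.*

By Step 2, such a block consists of cliques $C_1,\dots,C_k$ through a node $v$, with $k\ge3$, and cliques $E_1,\dots,E_r$ avoiding $v$, with $r\ge1$. By Step 3, the node of each $C_i\cap E_j$ has degree two.

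Suppose $r\ge2$. Let $x$ be the node of $C_1\cap E_r$, and put $X=C_1\setminus x$ and $Y=E_r\setminus x$. Form $R$ by selecting $C_2,\dots,C_k$, then $E_1,\dots,E_{r-1}$, and then the cliques outside the block.

Consider the cliques that act on a trajectory between $X$ and $Y$. Together with $C_1$ and $E_r$ they form a cycle of $\mathcal L$, so they lie in the block. They determine the trajectory, and its weight is the product of their reciprocal sizes. They form a *run* of consecutive cliques among $C_2,\dots,C_k$, followed by a *chain* among $E_1,\dots,E_{r-1}$, where one of the two parts may be empty. Here a chain is an increasing sequence in which the node shared by two successive members lies in no $E_j$ scheduled between them.

Let $\alpha$ be the total weight of the nonempty runs. Let $\alpha_1$ be the weight of those starting with $C_2$, and $\alpha_2$ the weight of those ending with $C_k$.

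Let $\beta>0$ be the total weight of the nonempty chains. Let $\beta_1$ be the weight of those whose first member meets $E_r$ in a node of no earlier $E_j$. Let $\beta_2$ be the weight of those whose last member meets $E_r$ in a node of no later $E_j$ with $j<r$.

The cliques $C_2,\dots,C_k$ meet $X$ only in $v$, so
$$\mathbf 1_Y^\top R\mathbf 1_X=\alpha_1+\beta_2+\alpha_1\beta_2,\qquad \mathbf 1_X^\top R\mathbf 1_Y=\alpha_2+\beta_1+\alpha\beta .$$
Reversing $C_2,\dots,C_k$ exchanges $\alpha_1$ and $\alpha_2$. Reversing $E_1,\dots,E_{r-1}$ exchanges $\beta_1$ and $\beta_2$. We may thus assume $\alpha_2\ge\alpha_1$ and $\beta_1\ge\beta_2$. Also $\beta\ge\beta_2$, and $\alpha>\alpha_1$ because $k\ge3$. The second quantity is then strictly larger than the first, contradicting (3) at $x$.

Hence $r=1$, and the block is a fan. This proves Proposition 1 and completes the proof of Theorem 3. ∎

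## 5 Conclusions

For schedules that use each clique once per period, we have determined when the spectrum is independent of the order in three settings: all vector protocols, all scalar protocols, and averaging over edge-disjoint cliques. The first admits only acyclic line graphs. The second also admits pencils. The third further admits families in general position and balanced fans.

Two questions remain open. One is to classify order-invariant averaging when cliques may share several nodes, where Theorem 3(i) is sufficient but not necessary. The other is to decide when the averaging convergence rate alone is independent of the order, since our necessity results concern the whole spectrum.
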